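# Approximation Stability and Generalization: Optimal Rates and a Sharp Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Zhou showed that approximation stability $(\beta_1,\beta_2)$ implies generalization at rate $O(\sqrt{\beta_1+\beta_2}+n^{-1/4})$. They also proved a converse for asymptotic empirical risk minimizers (AERM) with optimization error $o(1/n)$. We give the sharp form of both directions. The optimal generalization rate is $\sqrt{\beta_1+\beta_2}$, with sub-Gaussian tails when the stability holds for every sample. For the converse, we prove that on every bounded learning problem, learnable or not, the validation stability of an AERM with optimization error $o(n^{-1/2})$ *equals* its generalization error up to $o(1)$, outside a set of sample sizes of density zero. If the algorithm generalizes, no sample size is exceptional, and it remains stable when $o(n)$ examples are replaced. The conditions $o(n^{-1/2})$ and $o(n)$ cannot be weakened, and the exceptional set cannot be removed in general. For AdaBoost, we reduce the dependence of the stability bound on the number of rounds from exponential to linear.

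## 1 Introduction

Stability explains generalization through the response of an algorithm to changes in its sample. The strongest common notion, uniform stability [2], is now well understood. After the work of Feldman and Vondrák [7, 8] and Bousquet et al. [3], Nguyen-Cung and Nguyen [18] removed the last logarithmic factor from its tail bound, and Dewasurendra [6] gave a matching lower bound. Many successful algorithms are not uniformly stable, so weaker notions that might also be necessary have been studied [16, 17, 19].

For exact empirical risk minimization (ERM), leave-one-out stability is necessary for consistency, both in supervised learning [17] and in the general learning setting [20]. The reason is that adding an example to the sample cannot increase the cost on that example. For an approximate minimizer, this argument loses $n$ times the optimization error. For arbitrary AERM, Shalev-Shwartz et al. [20, 21] proved the necessity of on-average notions, in which changes of opposite sign may cancel. Stronger conclusions are known under structural assumptions. Caponnetto and Rakhlin [4] proved that the $o(n^{-1/2})$-almost-minimizers over a Donsker class have vanishing $L_2$ diameter, and Kur et al. [14] treated least squares over convex non-Donsker classes.

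Gao and Zhou [10] introduced *approximation stability*. They proved that it implies generalization for any symmetric algorithm and that it is necessary for universally consistent AERM, and they applied it to AdaBoost, continuing work of Kutin and Niyogi [15]. Their necessity theorem is stated with no condition on the optimization error, but its proof [10, Lemma 4] assumes that this error is $o(1/n)$.

In this paper we sharpen both directions.

- We find the optimal generalization rate and moments under approximation stability (Theorems 1 and 2).
- Our main result is that, for an AERM with optimization error $o(n^{-1/2})$, stability and generalization error asymptotically coincide at almost all sample sizes (Theorem 3). We assume only that the cost is bounded. No uniform convergence, entropy bound, convexity or learnability is needed.
- It follows that generalization and approximation stability are equivalent for such algorithms under each fixed distribution (Corollary 1). The equivalence fails for every optimization rate that is not $o(n^{-1/2})$ (Theorem 4).

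Section 2 fixes the notation. Sections 3 and 4 state the results, and Section 5 proves them.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal D$ be a distribution on $\mathcal Z$, let $\mathcal H$ be a hypothesis class, and let $c:\mathcal H\times\mathcal Z\to[-B,B]$ be a cost function. Unless stated otherwise, examples are drawn independently from $\mathcal D$. Unions of samples are taken with multiplicity. For $S=(z_1,\dots,z_n)$, the sample $S^{i,u}$ has $u$ in place of $z_i$. An algorithm $\mathbb A$ maps each finite sample $S$ to some $\mathbb A_S\in\mathcal H$. As in [10], algorithms are symmetric in the examples. All functions that occur are assumed measurable. We write
$$R(h)=E_z[c(h,z)],\qquad R_S(h)=\frac1n\sum_{i=1}^n c(h,z_i),\qquad R^*=\inf_hR(h),$$
and denote the generalization gap and its mean by
$$F(S)=R(\mathbb A_S)-R_S(\mathbb A_S),\qquad G(n)=E[F(S)].$$

The algorithm is an *AERM* if $E[R_S(\mathbb A_S)-\inf_hR_S(h)]\le\epsilon_{\rm erm}(n)$. It *generalizes* if $E|F|\le\epsilon_{\rm gen}(n)$, and it is *consistent* if $E[R(\mathbb A_S)]-R^*\le\epsilon_{\rm con}(n)$. In each case the rate must tend to zero. A property is *universal* if it holds with one rate for all $\mathcal D$.

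### 2.2 Stability

By symmetry, it suffices to replace the first example. Put $v(S)=E_u[c(\mathbb A_{S^{1,u}},u)]$, which does not depend on $z_1$.

**Definition 1** ([10]). The algorithm has *empirical stability* $\beta_1$ if $|R_S(\mathbb A_S)-R_{S^{1,u}}(\mathbb A_{S^{1,u}})|\le\beta_1$ for all $S,u$. It has *validation stability* $\beta_2$ if $|R(\mathbb A_S)-v(S)|\le\beta_2$ for all $S$. The *expected* versions bound only the expectations of these absolute values. *Approximation stability* $(\beta_1,\beta_2)$ means that both expected versions hold.

We write $\nu(n)=E|R(\mathbb A_S)-v(S)|$ for the smallest coefficient of expected validation stability.

**Definition 2.** For $1\le r\le n$, let $S^{[r]}=(u_1,\dots,u_r,z_{r+1},\dots,z_n)$, where the $u_i$ are new examples, and put
$$\eta_r(n)=E|c(\mathbb A_S,u_1)-c(\mathbb A_{S^{[r]}},u_1)|.$$

Thus $\eta_1$ is the coefficient of *CV stability* [16, 19]. The differences inside the absolute values defining $\nu$ and $\eta_r$ both have mean $G$. By Jensen's inequality,
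$$|G(n)|\le\nu(n)\le\eta_1(n).\tag{1}$$
When a stability property is named without a coefficient, we mean that the coefficient tends to zero.

### 2.3 AdaBoost

Here $z=(x,y)$ with $y\in\{\pm1\}$. AdaBoost [9] starts from uniform weights on $S$. In round $t\le T$, the base learner receives the weighted empirical distribution and returns a $\pm1$-valued classifier $h_S^t$, with weighted error $\mathrm{err}_S^t$. The weight of $z_i$ is then multiplied by $\exp(-\alpha_S^ty_ih_S^t(x_i))$, where $\alpha_S^t=\frac12\ln\frac{1-\mathrm{err}_S^t}{\mathrm{err}_S^t}$, and the weights are normalized. The output is the sign of $\mathbb H_S=\sum_t\alpha_S^th_S^t$. Multiplying the normalizing constants gives the standard identity
$$\frac1n\sum_{i=1}^ne^{-y_i\mathbb H_S(x_i)}=\Pi(S):=\prod_{t=1}^T2\sqrt{\mathrm{err}_S^t(1-\mathrm{err}_S^t)}.\tag{2}$$

## 3 Approximation Stability

We begin with sufficiency.

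**Theorem 1.** *If $\mathbb A$ has approximation stability $(\beta_1,\beta_2)$, then*
$$E|F|\le\sqrt{E[F^2]}\le\sqrt{B(\beta_1+4\beta_2)}.$$
*If it has empirical stability $\beta_1$ and validation stability $\beta_2$, then with probability at least $1-\delta$,*
$$|F|\le\beta_2+\sqrt{2B(\beta_1+2\beta_2)\ln(2/\delta)}.$$

The corresponding bounds in [10, Theorems 2 and 4] are
$$\frac B{\sqrt n}+\sqrt{\tfrac32B\beta_1+4B\beta_2+\frac{3B^2}{\sqrt n}}\qquad\text{and}\qquad\beta_2+(\beta_1+2\beta_2)\sqrt{\tfrac n2\ln(2/\delta)}.$$
The first never falls below order $n^{-1/4}$. The second tends to zero only for coefficients that are $o(n^{-1/2})$, and our tail bound is smaller whenever $\beta_1+2\beta_2>4B/n$.

The proof uses Chatterjee's method of exchangeable pairs [5]. The closest earlier tail bound is that of Feldman and Vondrák [7]. They remark that their argument gives a bound of the same shape, with a uniform stability coefficient as the additive term. Under uniform stability the square root was later removed [3, 8, 18]. The next theorem shows that it cannot be removed here, for either coefficient.

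**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $4B/n\le\beta\le B$, and let $(\beta_1,\beta_2)$ be $(\beta,0)$ or $(0,\beta)$. Then there are a problem and an algorithm with empirical stability $\beta_1$ and validation stability $\beta_2$ such that*
$$(E|F|^p)^{1/p}\ge c_0\min\{B,\sqrt{pB\beta}\}\qquad\text{for all }p\ge1.$$

Integrating the tail in Theorem 1 and using $|F|\le 2B$ gives the same order from above.

We now turn to necessity. A set $\mathcal N$ of positive integers has *density one* if $|\mathcal N\cap[1,N]|/N\to1$.

**Theorem 3.** *For every bounded learning problem and every distribution $\mathcal D$, there is a set $\mathcal N$ of density one with the following property. Let $\mathbb A$ be any AERM under $\mathcal D$ with $\epsilon_{\rm erm}(n)=o(n^{-1/2})$, and let $1\le r(n)=o(n)$.*

*(a) As $n\to\infty$ in $\mathcal N$, each of*
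$$E|F|,\qquad\nu(n),\qquad\max_{j\le r(n)}\eta_j(n)$$
*equals $G(n)+o(1)$.*

*(b) If $|G(n)|\le\epsilon(n)\to0$, then all three quantities tend to zero along all $n$. The rate depends only on $B$ and the sequences $\epsilon$, $\epsilon_{\rm erm}$ and $r$.*

Part (a) applies even to algorithms that overfit by a constant amount. Since
$$\eta_j-G=2E\big(c(\mathbb A_{S^{[j]}},u_1)-c(\mathbb A_S,u_1)\big)_+,\tag{3}$$
it says that training on an example almost never raises its cost appreciably. This holds although the algorithm may waste a total cost of $o(\sqrt n)$ on the sample, while a single example accounts for at most $2B$.

The tolerance $o(n^{-1/2})$ first appeared in [4], for Donsker classes. That result compares hypotheses at a new point. Without uniform convergence, such a comparison does not control the cost at a training point, which is what $\nu$ and $\eta_j$ involve.

**Corollary 1.** *For an AERM under $\mathcal D$ with rate $o(n^{-1/2})$, the following are equivalent under $\mathcal D$:*

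1. *$G(n)\to0$;*
2. *$\eta_{r(n)}(n)\to0$ whenever $1\le r(n)=o(n)$;*
3. *CV stability;*
4. *expected validation stability;*
5. *approximation stability;*
6. *generalization.*

*For a universal AERM with rate $o(n^{-1/2})$, the universal versions of these properties are equivalent to each other and to universal consistency.*

None of the three restrictions in Theorem 3 can be dropped.

**Theorem 4.** *(a) For every rate $\epsilon_{\rm erm}$ that is not $o(n^{-1/2})$, there is a universal AERM with that rate, over two hypotheses, that is universally consistent and universally generalizes, but has $\limsup\nu(n)>0$ under some distribution. If $\liminf\sqrt n\,\epsilon_{\rm erm}(n)>0$, then $\liminf\nu(n)>0$.*

*(b) There is an exact ERM with $G(n)\to0$ and $\lim\eta_{\lceil tn\rceil}(n)>0$ for every $t\in(0,1]$.*

*(c) There is an exact ERM with $\limsup(\nu(n)-G(n))>0$.*

Part (a) adapts a parity example of Shalev-Shwartz et al. [20]. It shows that [10, Theorem 3] needs a rate condition, and Corollary 1 identifies the exact one.

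The convergence rate obtained from our proof of Theorem 3 is slow. The following bound is more useful when the gap is known to be small.

**Theorem 5.** *Let $\mathbb A$ be an AERM, and put $\epsilon=|G(n)|+\epsilon_{\rm erm}(n)$. For every $n$,*
$$\nu(n)\le\eta_1(n)\le13\epsilon+30\sqrt{n\,\epsilon_{\rm erm}(n)\,\epsilon}.$$

Up to a constant factor, this is never worse than the bound $\nu\le\epsilon_{\rm gen}+4\epsilon_{\rm con}+2n\epsilon_{\rm erm}$ of [10, Lemma 4]. For $\epsilon_{\rm gen}=n^{-1/2}$ and $\epsilon_{\rm erm}=1/n$ it gives $O(n^{-1/4})$, whereas the earlier bound does not tend to zero.

## 4 Approximation Stability for AdaBoost

We use the assumptions of [10, Theorem 6], with the CV condition written out for each round, as it is used in the proof there.

**Theorem 6.** *Let $0<\gamma\le1/2$. Suppose that, for all $S$ and $t\le T$,*
$$\gamma\le\mathrm{err}_S^t\le1-\gamma,\qquad\sup_u|\mathrm{err}_S^t-\mathrm{err}_{S^{1,u}}^t|\le\zeta,\qquad\Pr_{u=(x,y)}[h_S^t(x)\ne h_{S^{1,u}}^t(x)]\le\eta.$$
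*Put*
$$\beta_1=\frac{T\zeta}{\sqrt{\gamma(1-\gamma)}},\qquad\beta_2=T\Big(\eta\ln\frac{1-\gamma}\gamma+\frac\zeta{2\gamma(1-\gamma)}\Big).$$
*Then, with probability at least $1-\delta$,*
$$\Pr_{\mathcal D}[y\mathbb H_S(x)\le0]\le\Pi(S)+\beta_2+\sqrt{(\beta_1+2\beta_2)\ln(1/\delta)}.$$

In the bound on the classification error that follows from [10], $\beta_2$ carries an extra factor of order $((1-\gamma)/\gamma)^{T/2}$, and the coefficients must be $o(n^{-1/2})$. Here, for fixed $\gamma$, it suffices that $T(\eta+\zeta)\to0$. The result is not comparable with bounds such as [13], which assume finite VC dimension instead of stability.

## 5 Proofs

We use two groups of standard facts.

**Proposition 1.** *Let $\psi$ be a bounded function of i.i.d. variables $x_1,\dots,x_N$.*

*(a) [1, Corollary 3.2] If changing one variable changes $\psi$ by at most $2B$, then $\operatorname{Var}\psi\le NB^2$.*

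*(b) [12] If $\psi$ is symmetric, then $\operatorname{Var}E[\psi\mid x_1,\dots,x_j]\le(j/N)\operatorname{Var}\psi$.*

**Proposition 2.** *Let $s_1,\dots,s_k$ be independent uniform signs.*

*(a) [22] For real $x_i$, we have $E|\sum s_ix_i|\ge(\sum x_i^2/2)^{1/2}\ge\sum|x_i|/\sqrt{2k}$.*

*(b) [11] For $p\ge1$, we have $(E|\sum s_i|^p)^{1/p}\ge c_1\min\{k,\sqrt{pk}\}$, with an absolute constant $c_1>0$.*

For a finite sample $X$, define
$$M(X)=\inf_h\sum_{z\in X}c(h,z),\qquad a_N=\frac1NE_{X\sim\mathcal D^N}[M(X)].$$
The function $M$ is symmetric, and replacing one example changes it by at most $2B$.

**Proposition 3.** *The sequence $a_N$ is nondecreasing and at most $R^*$. Hence $\rho(m):=\sup_Na_N-a_m$ tends to zero.*

*Proof.* Comparison with a fixed hypothesis gives $a_N\le R^*$. If $|X|=N+1$ and $X^i$ omits the $i$-th example, then $NM(X)\ge\sum_iM(X^i)$. Taking expectations gives $a_{N+1}\ge a_N$. □

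### 5.1 Proof of Theorem 1

Let $S'=S^{1,u}$, and let $\psi$ be a bounded symmetric function of the sample. We have $E[R_S(\mathbb A_S)\psi(S)]=E[c(\mathbb A_S,z_1)\psi(S)]$ and $E[v(S)\psi(S)]=E[c(\mathbb A_{S'},u)\psi(S)]$. Exchanging $z_1$ and $u$ gives
$$E[(v(S)-R_S(\mathbb A_S))\psi(S)]=\tfrac12E\big[(c(\mathbb A_{S'},u)-c(\mathbb A_S,z_1))(\psi(S)-\psi(S'))\big].$$
Consequently,
$$|E[F\psi]|\le E\big[|R(\mathbb A_S)-v(S)|\,|\psi(S)|\big]+B\,E|\psi(S)-\psi(S')|.\tag{4}$$
Since $v(S)=v(S')$, we also have
$$|R(\mathbb A_S)-R(\mathbb A_{S'})|\le|R(\mathbb A_S)-v(S)|+|R(\mathbb A_{S'})-v(S')|.\tag{5}$$
Thus $E|F(S)-F(S')|\le\beta_1+2\beta_2$. Taking $\psi=F$ in (4) and using $|F|\le2B$ gives $E[F^2]\le B(\beta_1+4\beta_2)$.

The tail bound follows from (5) and the next lemma, applied to $\Gamma=F$ and $\Gamma=-F$ with $\beta=\beta_1+2\beta_2$.

**Lemma 1.** *Let $\mathbb A$ have validation stability $\beta_2$. Let $\Gamma$ be a symmetric function of the sample that changes by at most $\beta$ under one replacement. If $\Gamma\le F$ everywhere, or $\Gamma\le-F$ everywhere, then*
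$$\Pr\big[\Gamma>\beta_2+\sqrt{2B\beta\ln(1/\delta)}\big]\le\delta.$$

*Proof.* For $\lambda\ge0$, take $\psi=e^{\lambda\Gamma}$ in (4). The inequality $|e^x-e^y|\le|x-y|(e^x+e^y)/2$ yields
$$E[\Gamma e^{\lambda\Gamma}]\le(\beta_2+B\beta\lambda)E[e^{\lambda\Gamma}].$$
Integration gives $\ln E[e^{\lambda\Gamma}]\le\beta_2\lambda+B\beta\lambda^2/2$, and the Chernoff bound finishes the proof. □

### 5.2 Proof of Theorem 2

Let $q=\lceil4B/\beta\rceil$, so that $q\le n$ and $q\le5B/\beta$. Let $\mathcal D$ be uniform on $[0,1]\times\{1,\dots,q\}\times\{\pm1\}$. Hypotheses are functions into $[-B,B]$, and $c(h,z)=h(z)$.

Let $N_j$ be the number of examples of $S$ with second coordinate $j$, and let $\chi_j$ be the product of their signs. Define $\mathbb A_S(z)=B\chi_j\min\{1,n/(qN_j)\}$ if $z$ occurs in $S$ and has second coordinate $j$. Define $\mathbb A_S(z)=0$ if $z\notin S$. Then
$$R(\mathbb A_S)=0,\qquad R_S(\mathbb A_S)=\frac Bq\sum_{j=1}^q\chi_j\min\{qN_j/n,1\}.$$
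A replacement affects at most two terms, so the empirical stability is at most $4B/q\le\beta$. Reversing the sign of $u$ negates $c(\mathbb A_{S^{1,u}},u)$. Hence $v=0$, and the validation stability is $0$.

Given the counts, the $\chi_j$ with $N_j>0$ are independent uniform signs. The remaining $\chi_j$ have coefficient zero, so we may treat all of them as uniform signs independent of the counts. The variable $Y=qN_j/n$ satisfies $EY=1$ and $EY^2\le2$, so $E\min\{Y,1\}\ge E[Y-Y^2/4]\ge1/2$. Jensen's inequality over the counts gives
$$(E|F|^p)^{1/p}\ge\frac B{2q}\Big(E\Big|\sum_j\chi_j\Big|^p\Big)^{1/p}.$$
Proposition 2(b) now settles the case $(\beta,0)$.

For the case $(0,\beta)$, output the function $\frac12(\mathbb A_S-R_S(\mathbb A_S))$. Its empirical risk is always zero, and its gap is $F/2$. Its validation stability is at most $\frac12\sup_S|R_S(\mathbb A_S)-E_uR_{S^{1,u}}(\mathbb A_{S^{1,u}})|\le\beta$. □

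### 5.3 Proof of Theorem 3

We first show that two runs on overlapping samples have costs that agree against any fixed test function (Lemma 3). We then show that they agree at individual shared examples (Lemma 4). Finally we show that leaving an example out cannot appreciably lower its cost (Lemma 5).

The scale $\sqrt n$ comes from the following estimate.

**Lemma 2.** *Let $|\phi|\le1$, $E_{\mathcal D}\phi=0$ and $j^2\le N$. Let $\sigma$ be a uniform sign. Given $\sigma$, let $X$ consist of $j$ examples from $(1+\sigma\phi)\mathcal D$ and $N-j$ examples from $\mathcal D$, all independent. Then*
$$E[M(X)]\ge Na_N-Bj^2/\sqrt N.$$

*Proof.* Put $b_i=E[M(x_1,\dots,x_N)\phi(x_1)\cdots\phi(x_i)]$ under $\mathcal D^N$. Expanding the density and averaging over $\sigma$ gives
$$E[M(X)]=Na_N+\sum_{i\ge2,\ i\text{ even}}\binom jib_i.$$
The products $\prod_{t\in K}\phi(x_t)$, for nonempty $K\subseteq\{1,\dots,N\}$, are centered, orthogonal, and of $L_2$ norm at most one. By Bessel's inequality and Proposition 1(a), $\sum_{i\ge1}\binom Nib_i^2\le NB^2$. Moreover,
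$$\sum_{i=2}^j\binom ji^2\Big/\binom Ni\le\sum_{i\ge2}\frac{(j^2/N)^i}{i!}\le(j^2/N)^2.$$
The Cauchy–Schwarz inequality completes the proof. □

Fix $n$, and write $\varepsilon=\epsilon_{\rm erm}(n)$ and $\mu=E[R_S(\mathbb A_S)]\le a_n+\varepsilon$. Choose positive integers $m,l,r$ with
$$2m\le l,\qquad2l\le r\le n,\qquad2l^2\le n,\tag{6}$$
and put
$$\Lambda(n,l)=\frac{n(a_n-a_{n-l})}l,\qquad\theta=\Lambda(n,l)+\frac{n\varepsilon+B\sqrt r}l+\frac{Bl}{\sqrt n}.$$

Let $Z=(z_{r+1},\dots,z_n)$ and $W=(u_1,\dots,u_l)$. Form $Y$ and $Y'$ by adding to $Z$ two independent batches of $r-l$ examples, one for each. The samples $Y\cup W$ and $Y'\cup W$ have size $n$. Define
$$f=c(\mathbb A_{Y\cup W},\cdot),\qquad f'=c(\mathbb A_{Y'\cup W},\cdot),\qquad d_i=f(u_i)-f'(u_i).$$
Finally, let $U=(u_1,\dots,u_m)$, $J=\{m+1,\dots,l\}$ and $k=|J|\ge l/2$.

**Lemma 3.** *For every function $\phi:\mathcal Z^m\times\mathcal Z\to[-1,1]$,*
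$$E\Big|\frac1k\sum_{j\in J}\phi(U,u_j)d_j\Big|\le\tau:=48\theta.$$

*Proof.* Write $\phi(U,\cdot)=\bar\phi(U)+2\phi_0(U,\cdot)$, where $\bar\phi(U)$ is the mean under $\mathcal D$. Then $|\bar\phi|\le1$, $|\phi_0|\le1$, and $\phi_0(U,\cdot)$ is centered. Let $\sigma$ be an independent uniform sign. We consider two ways of choosing signs $(s_j)_{j\in J}$:

- (i) $s_j=\sigma$ for all $j$;
- (ii) given $\sigma$ and all examples, the $s_j$ are independent with means $\sigma\phi_0(U,u_j)$.

In both cases, the law of $s$ given the examples depends only on $W$ and is invariant under $s\mapsto-s$. Let $I=\{j:s_j=1\}$ and $W_I=(u_j)_{j\in I}$. We claim that
$$E[M(Y\cup W_I)]\ge(n-l+k/2)a_{n-l}-2Bl^2/\sqrt n.\tag{7}$$
In case (i), $I$ is independent of the examples, and (7) follows from Proposition 3.

In case (ii), given $(U,\sigma)$, the pairs $(u_j,s_j)$ are independent, each with law $\frac12(1+\sigma s\phi_0(U,u))\mathcal D(du)$. Since $\phi_0$ is centered, $I$ is uniform and independent of $(U,\sigma)$. Given $(U,\sigma,I)$, the examples in $W_I$ are i.i.d. from $(1+\sigma\phi_0(U,\cdot))\mathcal D$ and independent of $Y$. Apply Lemma 2 conditionally on $(U,I)$, with $j=|I|\le l$ and $N=n-l+j\ge n/2$. Together with Proposition 3, this proves (7).

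Now consider the nonnegative variables
$$\xi=\sum_{z\in Y\cup W_I}f(z)-M(Y\cup W_I),\qquad\xi'=\sum_{z\in Y'\cup W_I}f'(z)-M(Y'\cup W_I).$$
Given the examples, each $j\in J$ belongs to $I$ with probability $1/2$. Both sums therefore have mean $(n-l+k/2)\mu$, and (7) gives
$$E\xi=E\xi'\le n\varepsilon+l\Lambda(n,l)+2Bl^2/\sqrt n.$$
We can write
$$\xi-\xi'+M(Y\cup W_I)-M(Y'\cup W_I)=D+\frac12\sum_{j\in J}s_jd_j,$$
where $D=\sum_Yf-\sum_{Y'}f'+\frac12\sum_Jd_j$ depends only on the examples. Given $(Z,W,s)$, the two values of $M$ are i.i.d., with variance at most $rB^2$ by Proposition 1(a). Their mean absolute difference is thus at most $B\sqrt{2r}$. By the invariance under $s\mapsto-s$,
$$E\Big|\sum_Js_jd_j\Big|\le2E\Big|D+\frac12\sum_Js_jd_j\Big|\le4E\xi+2B\sqrt{2r}\le8l\theta.$$

Case (i) gives $E|\sum_Jd_j|\le8l\theta$. In case (ii), Jensen's inequality given $\sigma$ and the examples gives $E|\sum_J\phi_0(U,u_j)d_j|\le8l\theta$. Hence the quantity in the lemma is at most $24l\theta/k\le48\theta$. □

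Next, define
$$g_Z(u)=E[c(\mathbb A_{S^{1,u}},u)\mid Z],\qquad\omega=E|c(\mathbb A_S,z_1)-g_Z(z_1)|.$$
In $g_Z(u)$ the point $u$ is fixed, and the average is over $z_2,\dots,z_r$. Thus $\omega$ measures how well the cost of a training example is determined by that example and $Z$.

**Lemma 4.** *Under (6), $\ \omega^2\le4B\rho(m)+200\cdot2^mB\theta$.*

*Proof.* Let $i\le m$. Let $V$ be a bounded function of $f,f',u_1,\dots,u_{i-1}$, and let $\psi:\mathcal Z^m\to[-1,1]$. For $j\in J$, exchanging $u_i$ and $u_j$ preserves the joint law and leaves $f$, $f'$ and $V$ unchanged. Averaging over $j$ and applying Lemma 3 gives
$$|E[V\psi(U)d_i]|=\Big|E\Big[V\cdot\frac1k\sum_{j\in J}\psi(U^{i,u_j})d_j\Big]\Big|\le\|V\|_\infty\tau.\tag{8}$$

Introduce the weights
$$w_i=\prod_{t=1}^i\Big(1+\frac{d_t}{2B}\Big)\in[0,2^i],$$
so that $w_0=1$ and $w_i-w_{i-1}=w_{i-1}d_i/(2B)$. We apply (8) to these increments in two ways. First take $V=w_{i-1}/2$ and $\psi=M(U)/(mB)$, for $1\le i\le m$. Then take $V=w_{i-1}f'(u_1)/(2B)$ and $\psi=1$, for $2\le i\le m$. Summing over $i$ gives
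$$\big|E[w_mM(U)/m]-a_m\big|\le2^{m-1}\tau,\qquad\big|E[(w_m-w_1)f'(u_1)]\big|\le2^{m-1}\tau.$$
We have $w_m\ge0$ and $M(U)\le\sum_{i\le m}f'(u_i)$. By symmetry, $E[w_mM(U)/m]\le E[w_mf'(u_1)]$. Therefore
$$a_m\le\mu+\frac{E[d_1f'(u_1)]}{2B}+2^m\tau.$$
Interchanging $f$ and $f'$ gives
$$a_m\le\mu-\frac{E[d_1f(u_1)]}{2B}+2^m\tau.$$
Add the two inequalities, and use $\mu-a_m\le\rho(m)+\varepsilon$ and $\varepsilon\le\theta$. This yields
$$E[d_1^2]\le4B(\rho(m)+\varepsilon)+2^{m+2}B\tau\le4B\rho(m)+200\cdot2^mB\theta.$$

It remains to show that $\omega^2\le E[d_1^2]$. Put $y=f(u_1)$. The two runs are i.i.d. given $(W,Z)$, so $E[d_1^2]=2E\operatorname{Var}(y\mid W,Z)$. Given $(u_1,Z)$, the variable $y$ is a symmetric function of $r-1$ examples with mean $g_Z(u_1)$, and $W$ reveals $l-1\le(r-1)/2$ of these examples. Proposition 1(b) and the law of total variance give
$$\omega^2\le E\operatorname{Var}(y\mid u_1,Z)\le2E\operatorname{Var}(y\mid W,Z)=E[d_1^2].\qquad\square$$

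**Lemma 5.** *For all $1\le m\le r$ and $1\le j\le r$,*
$$0\le\eta_j(n)-G(n)\le2\rho(m)+2\varepsilon+2^{m+2}\big(\omega+B\sqrt{m/r}\big).$$

*Proof.* In this proof $f=c(\mathbb A_S,\cdot)$, and $U=(u_1,\dots,u_m)$ is independent of $S$. For $K\subseteq\{1,\dots,m\}$ and $x=(x_i)_{i\in K}$, put
$$V_K=\sum_{i\notin K}f(u_i),\qquad Q_K(x)=M\big(x\cup(u_i)_{i\notin K}\big)-\sum_{i\in K}g_Z(x_i).$$
Write $z_K=(z_i)_{i\in K}$ and $u_K=(u_i)_{i\in K}$. Using $\mathbb A_S$ as a competitor in $M$ gives $Q_K(z_K)-V_K\le\sum_{i\in K}(f(z_i)-g_Z(z_i))$. Hence
$$E(Q_K(z_K)-V_K)_+\le m\omega.$$

We now replace $z_K$ by $u_K$. Condition on $Z$ and $(u_i)_{i\notin K}$. Then $V_K$ is a symmetric function of $z_1,\dots,z_r$, while $Q_K(u_K)$ is independent of $V_K$ and has the law of $Q_K(z_K)$. For real $t$, Proposition 1(b) gives
$$\begin{aligned}&\big|\Pr[V_K\le t<Q_K(u_K)]-\Pr[V_K\le t<Q_K(z_K)]\big|\\&\qquad=\big|\operatorname{Cov}\big(\Pr[V_K\le t\mid z_K],\ \mathbf 1[Q_K(z_K)>t]\big)\big|\le\tfrac14\sqrt{m/r}.\end{aligned}$$
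The covariance vanishes when $|t|>mB$. Integrating over $t$ and removing the conditioning, we obtain
$$E(Q_K(u_K)-V_K)_+\le m\big(\omega+B\sqrt{m/r}\big).$$

On the other hand,
$$\max_K\,(Q_K(u_K)-V_K)=M(U)-\sum_{i=1}^m\min\{f(u_i),g_Z(u_i)\}.$$
Bounding the maximum by the sum of the $2^m$ positive parts gives
$$a_m-E\min\{f(u_1),g_Z(u_1)\}\le2^m\big(\omega+B\sqrt{m/r}\big).$$
Since $E[g_Z(u_1)]=\mu\le a_m+\rho(m)+\varepsilon$, it follows that
$$E(g_Z(u_1)-f(u_1))_+\le\rho(m)+\varepsilon+2^m\big(\omega+B\sqrt{m/r}\big).$$
For $j\le r$, the triple $(S^{[j]},u_1,Z)$ has the law of $(S,z_1,Z)$. Thus $E|c(\mathbb A_{S^{[j]}},u_1)-g_Z(u_1)|=\omega$, and the lemma follows from (3). □

*Choice of parameters.* We may enlarge $r=r(n)$ so that $\sqrt n\le r=o(n)$. Put
$$t_n=\Big(\sqrt{r/n}+\frac1B\sup_{N\ge n/2}\sqrt N\,\epsilon_{\rm erm}(N)\Big)^{1/2},\qquad l=\lceil t_n\sqrt n\rceil.$$
Then $n^{-1/8}\le t_n\to0$. Hence $l\to\infty$, $l=o(\sqrt n)$, and (6) holds for each fixed $m$ once $n$ is large. Also,
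$$\sqrt r/l\le t_n,\qquad n\epsilon_{\rm erm}(N)/l\le\sqrt2Bt_n\quad(N\ge n/2).\tag{9}$$
It follows that $\theta=\Lambda(n,l)+o(1)$.

Consider any sequence of sample sizes along which $\Lambda(n,l)\to0$. The quantity $\omega$ does not depend on $m$. Letting first $n\to\infty$ and then $m\to\infty$ in Lemma 4 shows that $\omega\to0$. The same two limits in Lemma 5 show that $\max_{j\le r}\eta_j-G\to0$. By (1), $\nu-G\to0$ as well. Finally, $R(\mathbb A_S)\ge a_n$ and Proposition 1(a) give
$$0\le E|F|-G\le2E(R_S(\mathbb A_S)-a_n)_+\le2\varepsilon+2B/\sqrt n.$$
So it only remains to control $\Lambda(n,l)$.

*Proof of (a).* Put $\Lambda^*(n)=\max_{1\le i\le n/2}\Lambda(n,i)$. This sequence depends only on the problem and on $\mathcal D$. Fix $t>0$, and call $n$ *bad* if $\Lambda^*(n)>t$.

Take the largest bad $n$ in $(N,2N]$, choose $i\le n/2$ with $\Lambda(n,i)>t$, and select the interval $(n-i,n]$. Repeat with the largest bad integer of $(N,2N]$ not yet covered. The selected intervals are disjoint, and their left endpoints exceed $N/2$. Each has length $i<2N(a_n-a_{n-i})/t$. Since the sequence $a$ is nondecreasing, the number of bad integers in $(N,2N]$ is at most
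$$2N\rho(\lceil N/2\rceil)/t=o(N).$$

Thus each set $E_j=\{n:\Lambda^*(n)>1/j\}$ has density zero, and these sets increase with $j$. Choose $N_1<N_2<\cdots$ such that $|E_j\cap[1,N]|\le N/j$ for all $N\ge N_j$. Let $\mathcal N$ be the complement of $\bigcup_j(E_j\cap[N_j,N_{j+1}))$. Then $\mathcal N$ has density one, and $\Lambda^*\to0$ along it.

*Proof of (b).* Train $\mathbb A$ on the first $n-l$ examples of $S$, and use its output as a competitor in $M(S)$. Taking expectations gives
$$na_n\le n\big(a_{n-l}+\epsilon_{\rm erm}(n-l)\big)+l\,G(n-l).$$
By (9), $\Lambda(n,l)\le\sqrt2Bt_n+\epsilon(n-l)$, which tends to zero along all $n$. Moreover, $\rho(m)\le R^*-a_m\le\epsilon(m)+\epsilon_{\rm erm}(m)$. After these two substitutions, the bounds in Lemmas 4 and 5 involve only $B$ and the sequences $\epsilon$, $\epsilon_{\rm erm}$ and $r$. □

### 5.4 Proof of Corollary 1

Theorem 3(b) gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is the case $r=1$, and (1) gives $3\Rightarrow4$. Comparison with $M(S)/n$ shows that an AERM has expected empirical stability $2\epsilon_{\rm erm}+2B/n$ [10, Lemma 1], so $4\Rightarrow5$. Theorem 1 gives $5\Rightarrow6$, and $|G|\le E|F|$ gives $6\Rightarrow1$. In each step the new rate depends on $\mathcal D$ only through the assumed rates, so the universal versions are equivalent too.

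The link with consistency is due to [20], and we include the short argument. Since $E[R(\mathbb A_S)]\le R^*+\epsilon_{\rm erm}(n)+G(n)$, property 1 implies consistency. The same inequality shows that $G(n)\ge-\epsilon_{\rm erm}(n)$.

Conversely, assume universal consistency. Draw a sample $X$ of size $m=\lfloor\sqrt n\rfloor$ from $S$ with replacement. Consistency under the empirical distribution of $S$ gives $E[R_S(\mathbb A_X)]\le a_n+\epsilon_{\rm con}(m)$. Given the drawn indices, at least $n-m$ examples of $S$ are independent of $X$, so $E[R_S(\mathbb A_X)]\ge R^*-2Bm/n$. Hence, for every $\mathcal D$,
$$G(n)\le R^*+\epsilon_{\rm con}(n)-a_n\le\epsilon_{\rm con}(n)+\epsilon_{\rm con}(m)+2Bm/n.\qquad\square$$

### 5.5 Proof of Theorem 4

(a) Let $\mathcal Z=\mathcal H=\{\pm1\}$ and $c(h,z)=hz$. Output $\prod_iz_i$ if $|\sum_iz_i|\le n\epsilon_{\rm erm}(n)/2$, and output the empirical minimizer otherwise. The excess empirical risk never exceeds $\epsilon_{\rm erm}(n)$. Since $\mathcal H$ is finite, the algorithm universally generalizes and is universally consistent.

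Under the uniform distribution, $R\equiv0$. On the event $|\sum_{i\ge2}z_i|\le n\epsilon_{\rm erm}(n)/2-1$, both values of $u$ give $c(\mathbb A_{S^{1,u}},u)=\prod_{i\ge2}z_i$, so $|v(S)|=1$. Hence $\nu(n)$ is at least the probability of this event. Both claims follow from the central limit theorem.

(b) Take an exact ERM for the same problem and distribution. The normalized sums of $S$ and $S^{[\lceil tn\rceil]}$ converge jointly to standard Gaussians with correlation $1-t<1$. Their signs therefore differ with positive limiting probability, and $\eta_{\lceil tn\rceil}$ tends to twice that probability.

(c) Let $\mathcal D$ be uniform on $[0,1]\times\{0,1\}$. Call a point *marked* if its second coordinate is $1$. The class contains a hypothesis $h_0$ of cost zero. For each *level* $N\in\{4^2,4^3,\dots\}$ and each set $V$ of $N/2-\sqrt N$ marked points, it also contains a hypothesis of cost
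$$1-2/\sqrt N-2\cdot\mathbf 1[z\in V].$$
On $n$ distinct points, $b$ of which are marked, the least total cost at level $N$ is
$$n(1-2/\sqrt N)-2\min\{b,\ N/2-\sqrt N\}.\tag{10}$$
For every sample, the least total cost at level $N$ is eventually increasing in $N$, so empirical minimizers exist.

Suppose that $n$ is a level and that $n/2-\sqrt n\le b\le n/2-\sqrt n/2$. Then (10) is zero for $N=n$. It is at least $(n-N)(1-2/\sqrt N)>0$ for $N<n$, and at least $n-\sqrt n-2b\ge0$ for $N\ge4n$. On such samples, let the ERM output $h_0$ if $b$ is odd, and a minimizer of level $n$ if $b$ is even. On other samples, let it output any minimizer.

Let $b'$ count the marked points among $z_2,\dots,z_n$. Consider the event that $z_1$ is marked, $b'$ is even, and both $b'$ and $b'+1$ lie in the range above. By the de Moivre–Laplace theorem, its probability stays bounded away from zero as $n\to\infty$ through the levels. On this event, $R(\mathbb A_S)=0$ and $v(S)=\frac12(1-2/\sqrt n)\ge\frac14$. Since $\nu-G=2E(v(S)-R(\mathbb A_S))_+$, the claim follows. □

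### 5.6 Proof of Theorem 5

Write $\varepsilon=\epsilon_{\rm erm}(n)$ and $\mu=E[R_S(\mathbb A_S)]$. For $1\le k\le n$, put $f=c(\mathbb A_S,\cdot)$ and $f'=c(\mathbb A_{S^{[k]}},\cdot)$. Let $s_1,\dots,s_k$ be independent uniform signs, and let $X=S\cup(u_i)_{s_i=1}$. Counting the training and non-training examples of each run gives
$$E\sum_Xf=(n+k/2)\mu+kG/2,\qquad E\sum_Xf'=(n+k/2)\mu+kG.$$
Both sums are at least $M(X)$, and $E[M(X)]\ge(n+k/2)a_n$ by Proposition 3. Hence
$$E\Big|\sum_X(f-f')\Big|\le E\Big[\sum_X(f+f')-2M(X)\Big]\le2n\varepsilon+\tfrac32k\epsilon.$$
The sum on the left equals $\frac12\sum_is_i(f(u_i)-f'(u_i))$ plus a term that does not depend on the signs. Sign symmetry and Proposition 2(a) give
$$\sqrt{k/2}\;\eta_k\le4n\varepsilon+3k\epsilon.$$
Take $k=\lceil n\varepsilon/\epsilon\rceil\le n$, or $k=1$ if $\varepsilon=0$. Then $\eta_k\le\sqrt2\,(7\sqrt{n\varepsilon\epsilon}+3\epsilon)$.

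Finally, obtain $S''$ from $S$ by replacing its first $k$ examples with another independent batch. The triples $(S,S^{[k]},u_1)$, $(S'',S^{[k]},u_1)$ and $(S'',S^{[1]},u_1)$ have the same law. The triangle inequality gives $\eta_1\le3\eta_k$, which proves the theorem. □

### 5.7 Proof of Theorem 6

Use the cost $c(H,z)=\min\{1,e^{-yH(x)}\}-\frac12$. It is bounded by $B=\frac12$ and is $1$-Lipschitz in $H(x)$. The assumptions give
$$|\alpha_S^t|\le\tfrac12\ln\frac{1-\gamma}\gamma,\qquad|\alpha_S^t-\alpha_{S^{1,u}}^t|\le\frac\zeta{2\gamma(1-\gamma)}.$$
Summing over the rounds, we get $E_{u=(x,y)}|\mathbb H_S(x)-\mathbb H_{S^{1,u}}(x)|\le\beta_2$ for every $S$. So AdaBoost has validation stability $\beta_2$ for this cost.

On $[\gamma,1-\gamma]$, the function $2\sqrt{x(1-x)}$ takes values in $[0,1]$ and has Lipschitz constant at most $1/\sqrt{\gamma(1-\gamma)}$. One replacement therefore changes $\Pi(S)$ by at most $\beta_1$.

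Put $\Gamma(S)=R(\mathbb H_S)+\frac12-\Pi(S)$. By (2), $\Gamma\le F$. By (5), one replacement changes $\Gamma$ by at most $\beta_1+2\beta_2$. Since $\Pr_{\mathcal D}[y\mathbb H_S(x)\le0]\le R(\mathbb H_S)+\frac12$, Lemma 1 gives the result. □
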